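# THE CONVEX HULL OF THE LIFTED VARIABLES IN THE SECOND-ORDER CONE QUADRATIC EIGENVALUE COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The enumerative method of Iusem, Júdice, Sessa and Sherali for the Second-Order Cone Quadratic Eigenvalue Complementarity Problem (SOCQEiCP) works with the lifted vector $(x,\lambda x,\lambda^2x)$, where $x$ belongs to a product of second-order cones and $\lambda$ to a compact interval of positive length. We determine the least order of the linear matrix inequalities (LMIs) that describe the convex hull of these vectors, auxiliary variables being allowed. This order is 2 if all the cones have dimension at most two, 4 if the largest dimension is three, and 5 in every other case. In particular, second-order cone constraints cannot describe the hull once a cone has dimension three, but the required order does not grow with the dimension. For a cone of dimension $n$, we give an explicit formulation with $O(n^3)$ LMIs of order at most 5. The same values are obtained for the cone of Lorentz-positive $n\times3$ matrices, whose known description uses an LMI of order $2(n-1)$.

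**Key words:** *eigenvalue problems, complementarity problems, reformulation-linearization technique, second-order cone, semidefinite extension degree*

**Mathematics Subject Classification:** *90C22, 90C26, 90C33, 14P10*

## 1 Introduction

The *Second-Order Cone Quadratic Eigenvalue Complementarity Problem* (SOCQEiCP) [5, 12] is specified by three square matrices $A$, $B$, $C$ and a cone

$$K=L^{n_1}\times\dots\times L^{n_r},\qquad L^n=\{(x_0,\bar x)\in\mathbb R\times\mathbb R^{n-1}:\|\bar x\|\le x_0\}. \tag{1.1}$$

One looks for $\lambda\in\mathbb R$ and $x\ne0$ satisfying

$$w=\lambda^2Ax+\lambda Bx+Cx,\qquad x\in K,\quad w\in K,\quad x^\top w=0. \tag{1.2}$$

Iusem, Júdice, Sessa and Sherali [12] write the first equation as $w=Av+By+Cx$, where

$$x\in K,\quad y=\lambda x,\quad v=\lambda y,\quad e^\top(x+y)=1,\quad l\le\lambda\le u. \tag{1.3}$$

Here $e^\top x$ is the sum of the leading components of the blocks of $x$, and $0\le l<u$. Their enumerative method moves the bilinear equations of (1.3) to the objective function. It keeps the convex constraints $x,y,v\in K$, and strengthens them by inequalities from the Reformulation-Linearization Technique (RLT) [16].

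The strongest convex constraint implied by (1.3) is membership in

$$\Omega=\operatorname{conv}\{(x,y,v,\lambda):\text{(1.3) holds}\}. \tag{1.4}$$

It is natural to ask whether $\Omega$ can be described by constraints of the kind used in [12], and if not, what is needed. For the linear eigenvalue problem of [9] the question is easy, because the convex hull of the pairs $(x,\lambda x)$ is given by $y-lx\in K$ and $ux-y\in K$.

The *semidefinite extension degree* $\operatorname{sxdeg}(S)$ of a convex set $S$ is the least $k$ such that $S$ is an affine image of a set defined by finitely many linear matrix inequalities (LMIs) of order at most $k$ [2]. The second-order cone representable sets are those with $\operatorname{sxdeg}(S)\le2$; see [3, 8]. We prove that

$$\operatorname{sxdeg}(\Omega)=\kappa\big(\max_i n_i\big),\qquad \text{where}\quad\kappa(n)=\begin{cases}2,&n\le2,\\ 4,&n=3,\\ 5,&n\ge4.\end{cases} \tag{1.5}$$

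The existence of some semidefinite description is known. For a cone of dimension $n\ge3$, one with LMIs of order at most $2(n-1)$ follows from the theory of matrix moments on an interval [7]. The same order appears in Hildebrand's description [11] of the linear maps sending $L^3$ into $L^n$. This cone is dual to the homogeneous version of our hull without bounds on $\lambda$. Hildebrand's LMI was recently applied to nonconvex quadratic optimization by Burer and Anstreicher [6]. We replace $2(n-1)$ by the constant 5, using a polynomial number of LMIs.

Lower bounds on the order were obtained by Fawzi [8], Averkov [2] and Saunderson [14] from neighborliness properties of convex cones. Our lower bounds come from a local differential argument. It starts from the factorization theorem of Gouveia, Parrilo and Thomas [10] and follows Scheiderer's idea [15] of measuring the order by the dimensions of the function spaces in a sum-of-squares certificate. It leads to the study of maps that send a family of curves into planes, a question considered for straight lines by Timorin [17].

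The paper has the following structure. Section 2 determines the valid inequalities of the hull. Section 3 gives the formulation of order five, and Section 4 establishes the lower bounds. In Section 5 we prove (1.5) and derive consequences for the nodes of the enumerative method and for Lorentz-positive maps. Conclusions are drawn in Section 6.

## 2 The Convex Hull and Its Valid Inequalities

For arbitrary real numbers $l<u$, define

$$\Lambda(x,\lambda)=(x,\lambda x,\lambda^2x),\qquad H(K)=\operatorname{conv}\{\Lambda(x,\lambda):x\in K,\ l\le\lambda\le u\}.$$

The condition $l\ge0$ is assumed only when $\Omega$ is involved.

**Proposition 2.1.**

(i) *$H(K)$ is a closed convex cone. Up to the order of the coordinates, it equals $H(L^{n_1})\times\dots\times H(L^{n_r})$.*

(ii) *$\Omega=\{(x,y,v,\lambda):(x,y,v)\in H(K),\ e^\top(x+y)=1,\ e^\top(y+v)=\lambda\}$.*

*Proof.* The generators with $e^\top x=1$ form a compact set, and $H(K)$ is the cone over its convex hull. Hence $H(K)$ is closed. Since $\Lambda$ is linear in $x$, every generator is a sum of generators supported on single blocks. This proves (i).

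For $l\ge0$, the function $e^\top(x+y)$ is positive at every nonzero generator, so it can be used for the normalization instead. Each generator also satisfies $e^\top(y+v)=\lambda e^\top(x+y)$. This proves (ii). □

From here to the end of Section 4, we take $K=L^n$ with $n\ge3$, and we put $m=n-2$. Each quadratic curve $P(\lambda)=P_0+\lambda P_1+\lambda^2P_2$ in $\mathbb R^n$ defines the linear function

$$\ell_P(x,y,v)=P_0^\top x+P_1^\top y+P_2^\top v.$$

We have $\ell_P(\Lambda(x,\lambda))=P(\lambda)^\top x$. As $K$ is self-dual, the dual cone of $H(K)$ is

$$\mathcal C=\{P:\ P(\lambda)\in K\text{ for all }\lambda\in[l,u]\}.$$

We call $P$ a *null curve* if $P(\lambda)$ belongs to the boundary $\partial K$ for all real $\lambda$.

We use the Markov–Lukács theorem in degree two. It states that a polynomial of degree at most two that is nonnegative on $[l,u]$ equals $h(\lambda)^2+c(\lambda-l)(u-\lambda)$, with $h$ affine and $c\ge0$.

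**Proposition 2.2.** *Every element of $\mathcal C$ is a sum of null curves and of a curve $(\lambda-l)(u-\lambda)a$ with $a\in K$.*

*Proof.* The cone $\mathcal C$ is closed and pointed, so we may assume that $P$ spans an extreme ray.

Suppose first that $P(c)=0$ for some real $c$. If $l<c<u$, the affine curve $P(\lambda)/(\lambda-c)$ passes from $-K$ to $K$ at $c$. Hence $P=(\lambda-c)^2a$ with $a\in K$. If $c\notin(l,u)$, then on $[l,u]$ we have

$$P(\lambda)=|\lambda-c|\big((\lambda-l)a+(u-\lambda)a'\big),\qquad a,a'\in K.$$

Every vector of $K$ is a sum of vectors of $\partial K$. So in both cases $P$ is a sum of curves $\pi(\lambda)a$, with $a\in\partial K$ and $\pi\ge0$ on $[l,u]$, and the Markov–Lukács theorem gives the result.

Now suppose that $P$ has no real zero. Put $\langle a,a'\rangle=a_0a'_0-\bar a^\top\bar a'$ and $\varphi=\langle P,P\rangle$. If $\varphi\equiv0$, then $P$ is a null curve by connectedness. We show that $\varphi\not\equiv0$ contradicts extremality.

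Let $c$ range over the zeros of $\varphi$ in $[l,u]$. Denote their multiplicities by $\mu_c$, and put $d_c=\lceil\mu_c/2\rceil$. The degree of $\varphi$ is at most four, and only the endpoints can have odd multiplicity. Therefore

$$\sum_c\mu_c\le4,\qquad \sum_c d_c\le3.$$

The leading component of $P$ is positive on $[l,u]$. For a quadratic curve $Q$, let $\theta$ be the quotient of the leading components of $Q$ and $P$. Require that $Q-\theta P$ vanish to order $d_c$ at $c$. This imposes at most $(n-1)d_c$ linear conditions on $Q$. Then

$$\langle P,Q\rangle=\theta\varphi+\langle P,Q-\theta P\rangle$$

vanishes to order $d_c$, and $\mu_c-d_c$ further conditions make it vanish to order $\mu_c$. It follows that

$$\langle Q,Q\rangle=\langle Q-\theta P,Q-\theta P\rangle+2\theta\langle P,Q\rangle-\theta^2\varphi$$

also vanishes to order $\mu_c$.

The total number of conditions is at most $(n-2)\sum_c d_c+\sum_c\mu_c\le3n-2$. Hence they have a solution $Q$ that is not proportional to $P$. For this solution, $\langle P,Q\rangle/\varphi$ and $\langle Q,Q\rangle/\varphi$ are bounded on $[l,u]$. Thus $P\pm\varepsilon Q\in\mathcal C$ for small $\varepsilon>0$, a contradiction. □

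The vectors

$$\chi(z)=(1+\|z\|^2,\ 1-\|z\|^2,\ 2z),\qquad z\in\mathbb R^m,$$

span all the rays of $\partial K$ except one. Write $P=(\pi_0,\pi_1,-g)$, where $g$ takes values in $\mathbb R^m$, and put $p=\pi_0-\pi_1$ and $q=\pi_0+\pi_1$. Then

$$F_P(\lambda,z):=P(\lambda)^\top\chi(z)=p(\lambda)\|z\|^2-2g(\lambda)^\top z+q(\lambda). \tag{2.1}$$

Any polynomials $p,q,g$ of degree at most two arise in this way. We have $\langle P,P\rangle=pq-\|g\|^2$. Moreover, $P(\lambda)\in K$ if and only if $F_P(\lambda,\cdot)\ge0$.

## 3 A Formulation with Matrix Inequalities of Order Five

We express $F_P$ as a Gaussian average of squares, and then replace the average by a finite sum. The second step is the classical device behind Hilbert's identities [13].

**Lemma 3.1.** *There is a set $\mathcal B\subset\mathbb R^m$ of at most $4m^2+m$ vectors, with weights $\omega_b>0$, such that*

$$\sum_{b\in\mathcal B}\omega_bf(b)=\mathbb Ef(\beta)$$

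*for every homogeneous quartic polynomial $f$, where $\beta$ is a standard Gaussian vector.*

*Proof.* There is a list of at most $4m^2$ vectors in $\{-1,1\}^m$ on which any four or fewer coordinates are independent and uniform [1]. Explicitly, choose distinct nonzero elements $\theta_1,\dots,\theta_m$ of a field of order $2^k$, where $m<2^k\le2m$. Then set $b_j=(-1)^{\operatorname{Tr}(a\theta_j+a'\theta_j^3)}$, with $a$ and $a'$ ranging over the field.

The average of a quartic monomial over this list equals its Gaussian expectation, except that $b_j^4$ has average 1 instead of 3. It suffices to add the $m$ coordinate vectors, each with weight 2. □

For $1\le i\le m$ and $b\in\mathcal B$, consider the space of polynomials

$$V_{ib}=\operatorname{span}\{1,\ z_i,\ b^\top z,\ \lambda,\ \lambda z_i\}. \tag{3.1}$$

These spaces have dimension at most five and do not depend on $P$.

**Proposition 3.2.** *If $P$ is a null curve, then $F_P$ is a sum of squares of polynomials, each of which belongs to one of the spaces $V_{ib}$.*

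*Proof.* We have $p,q\ge0$ on $\mathbb R$ and $pq=\|g\|^2$. If $p=0$, then $F_P=q$ is a sum of squares of affine functions of $\lambda$.

Suppose that $p=h^2$ with $h$ affine and nonzero. Then $g=h\tilde g$ with $\tilde g$ affine. Indeed, $g$ vanishes at the root of $h$ if there is one, and $g$ has degree at most one if $h$ is constant. Hence $F_P=\sum_i(hz_i-\tilde g_i)^2$.

In the remaining case we can scale $P$ so that $p=1+s^2$, where $s$ is a nonconstant affine function of $\lambda$. Division gives $g=pa+g_0+sg_1$ with $a,g_0,g_1\in\mathbb R^m$. For $Z=z-a$, we obtain

$$F_P=\frac{\|pz-g\|^2}{p}=(1+s^2)\|Z\|^2-2(g_0+sg_1)^\top Z+\frac{\|g_0+sg_1\|^2}{1+s^2}.$$

The last term must be a polynomial. Thus $g_0^\top g_1=0$ and $\|g_0\|=\|g_1\|=:\rho$, and this term equals $\rho^2$. If $\rho=0$, then $F_P=\sum_i\big(Z_i^2+(sZ_i)^2\big)$.

Let $\rho>0$. Denote by $E$ the plane spanned by $g_0$ and $g_1$, and by $Z^\perp$ the component of $Z$ orthogonal to $E$. The skew-symmetric matrix $R=(g_1g_0^\top-g_0g_1^\top)/\rho^2$ rotates $E$ through a right angle and vanishes on $E^\perp$. Since $g_1^\top RZ=g_0^\top Z$, we have

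$$F_P=\sum_{i=1}^m\psi_i^2+\|Z^\perp\|^2,\qquad \psi=sZ+RZ-g_1. \tag{3.2}$$

Let $r_i$ be the length of the projection of the coordinate vector $e_i$ onto $E$, so that $\sum_ir_i^2=2$. Choose an orthonormal basis $f_i,f_i'$ of $E$ such that this projection is $r_if_i$ and $R^\top e_i=r_if_i'$. If $r_i=0$, any orthonormal basis will do. For $b\in\mathbb R^m$, define

$$\phi_{ib}=(b^\top f_i')\big(sZ_i-(g_1)_i\big)+r_i\,b^\top Z-(b^\top f_i)Z_i. \tag{3.3}$$

For $b\in\mathcal B$, this polynomial belongs to $V_{ib}$. Now use

$$b^\top Z=(b^\top f_i)f_i^\top Z+(b^\top f_i')f_i'^\top Z+b^\top Z^\perp,\qquad Z_i=r_if_i^\top Z+Z_i^\perp$$

in the last two terms of (3.3). Since $(RZ)_i=r_if_i'^\top Z$, this gives

$$\phi_{ib}=(b^\top f_i')\psi_i+r_i\,b^\top Z^\perp-(b^\top f_i)Z_i^\perp .$$

For fixed $(\lambda,z)$, the centered Gaussian variables $\beta^\top f_i'$, $\beta^\top f_i$ and $\beta^\top Z^\perp$ are independent. Hence

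$$\mathbb E\big[(\beta^\top f_i')^2\phi_{i\beta}^2\big]=3\psi_i^2+r_i^2\|Z^\perp\|^2+(Z_i^\perp)^2 .$$

By (3.2), the sum of the right-hand sides over $i$ is $3F_P$. The expression under the expectation is a homogeneous quartic in $\beta$. Lemma 3.1 therefore yields

$$F_P=\frac13\sum_{i=1}^m\sum_{b\in\mathcal B}\omega_b\,(b^\top f_i')^2\,\phi_{ib}^2, \tag{3.4}$$

which is the required decomposition. □

We now state the formulation. For a symmetric matrix $X$ with rows and columns indexed by $0,\dots,m$, let

$$T(X)=\Big(X_{00}+\sum_{j=1}^mX_{jj},\ \ X_{00}-\sum_{j=1}^mX_{jj},\ \ 2X_{01},\dots,2X_{0m}\Big).$$

With $\hat z=(1,z)$, we have $T(\hat z\hat z^\top)=\chi(z)$. Let $W_{ib}$ be the $(2m+2)\times5$ matrix whose columns are the coefficient vectors of the five polynomials in (3.1), with respect to the monomials $(\hat z,\lambda\hat z)$.

**Theorem 3.3.** *Let $n\ge3$. Then $(x,y,v)\in H(L^n)$ if and only if there are symmetric matrices $X_0,X_1,X_2$ of order $n-1$ such that*

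$$x=T(X_0),\quad y=T(X_1),\quad v=T(X_2), \tag{3.5a}$$

$$(l+u)y-lu\,x-v\in L^n, \tag{3.5b}$$

$$W_{ib}^\top\begin{bmatrix}X_0&X_1\\X_1&X_2\end{bmatrix}W_{ib}\succeq0,\qquad 1\le i\le m,\ \ b\in\mathcal B. \tag{3.5c}$$

*The system (3.5c) consists of at most $5(n-2)^3$ LMIs of order five.*

*Proof.* The triples for which (3.5) is feasible form a convex cone. Each $x\in\partial K$ equals $T(aa^\top)$ for some $a\in\mathbb R^{m+1}$. For $\lambda\in[l,u]$, the matrices $X_k=\lambda^kaa^\top$ show that $\Lambda(x,\lambda)$ is feasible. So this cone contains $H(K)$.

Conversely, suppose that (3.5) holds. Define a linear functional on the span of the monomials $\lambda^k\hat z_i\hat z_j$, $0\le k\le2$, by

$$\lambda^k\hat z_i\hat z_j\longmapsto (X_k)_{ij}.$$

By (3.5a), it maps $F_P$ to $\ell_P(x,y,v)$. By (3.5c), it is nonnegative on the square of every element of $V_{ib}$. Proposition 3.2 gives $\ell_P(x,y,v)\ge0$ for all null curves. Condition (3.5b) gives the same inequality for $P=(\lambda-l)(u-\lambda)a$ with $a\in K$. By Proposition 2.2, the inequality holds for all $P\in\mathcal C$. Since $H(K)$ is closed, it contains $(x,y,v)$. □

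**Remark 3.4.** Requiring the whole block matrix in (3.5c) to be positive semidefinite gives a description of order $2(n-1)$, as in [7, 11]. Theorem 3.3 shows that it suffices to test this matrix on polynomially many fixed subspaces of dimension at most five. For $n=3$ the two requirements coincide, and (3.5c) amounts to one LMI of order four.

## 4 Lower Bounds for the Order

### 4.1 From matrix inequalities to spaces of functions

The next lemma is a form of the factorization theorem of [10]; compare [15]. We use two standard facts from real algebraic geometry [4]. A surjective semialgebraic map has a semialgebraic section, and a semialgebraic function on an open ball is analytic on a dense open subset.

**Lemma 4.1.** *Let $S$ be a nonempty convex set with $\operatorname{sxdeg}(S)\le k$.*

(i) *If $S$ is a cone, its dual cone has semidefinite extension degree at most $k$.*

(ii) *Let $\gamma$ be a semialgebraic map from an open ball into $S$. There are finitely many spaces of semialgebraic functions on the ball, each of dimension at most $k$, with the following property: for every linear function $\ell$ that is nonnegative on $S$, the function $\ell\circ\gamma$ is a finite sum of squares of elements of these spaces.*

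*Proof.* Write $S=\pi(D)$, where $\pi$ is affine and $D$ is defined by LMIs $M_j(\xi)\succeq0$ of order at most $k$. Restrict $\xi$ to the affine hull of $D$. The kernel of $M_j$ at a relative interior point of $D$ is contained in the kernel of $M_j(\xi)$ for every $\xi\in D$, and hence for every $\xi$ in the affine hull. After removing these common kernels, the LMIs are strictly feasible.

By semidefinite duality, $\ell\ge0$ on $S$ if and only if

$$\ell(\pi(\xi))=c+\sum_j\operatorname{tr}\big(M_j(\xi)Y_j\big) \tag{4.1}$$

holds on the affine hull for some $c\ge0$ and $Y_j\succeq0$. This identity is a system of linear equations in $\ell$, $c$ and the $Y_j$, which proves (i).

For (ii), choose a semialgebraic map $\xi$ into $D$ with $\pi\circ\xi=\gamma$. The $j$-th trace in (4.1) is the sum of the squares of the entries of $M_j(\xi)^{1/2}Y_j^{1/2}$. Each entry is a linear combination of the functions in one row of $M_j(\xi)^{1/2}$. The spans of these rows, together with the constants, are the required spaces. □

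### 4.2 Functions that vanish along Möbius arcs

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $U$ be an open ball in $\mathbb R\times\mathbb F$, with coordinates $(\lambda,\zeta)$. A *jet* is a tuple $(\lambda_0,\zeta_0,\sigma,\tau)$ with $(\lambda_0,\zeta_0)\in U$, $\sigma\in\mathbb F\setminus\{0\}$ and $\tau\in\mathbb F$. Its *arc* is the graph, for real $\lambda$ near $\lambda_0$, of the Möbius function

$$\zeta(\lambda)=\zeta_0+\frac{\sigma(\lambda-\lambda_0)}{h(\lambda)},\qquad h(\lambda)=1-\frac{\tau}{2\sigma}(\lambda-\lambda_0). \tag{4.2}$$

The first three derivatives of this function at $\lambda_0$ are $\sigma$, $\tau$ and $3\tau^2/(2\sigma)$. It is the only Möbius function with the given value and first two derivatives.

**Proposition 4.2.** *Let $k=3$ if $\mathbb F=\mathbb R$ and $k=4$ if $\mathbb F=\mathbb C$. Let $V$ be a space of real-valued, real analytic functions on $U$ with $\dim V\le k$. Then, for a dense open set of jets, every $f\in V$ that vanishes along the arc satisfies $\partial_\lambda f(\lambda_0,\zeta_0)=0$.*

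*Proof.* By enlarging $V$, we may assume that $\dim V=k$. Let $\alpha:U\to\mathbb R^k$ have a basis of $V$ as its components. Denote its real differentials by $\alpha'$, $\alpha''$ and $\alpha'''$. The first three derivatives of the arc at its base point are

$$t_1=(1,\sigma),\qquad t_2=(0,\tau),\qquad t_3=\big(0,\,3\tau^2/(2\sigma)\big).$$

Hence the derivatives of $\alpha$ along the arc are

$$
\begin{aligned}
D\alpha&=\alpha'(t_1),\\
D^2\alpha&=\alpha'(t_2)+\alpha''(t_1,t_1),\\
D^3\alpha&=\alpha'(t_3)+3\alpha''(t_1,t_2)+\alpha'''(t_1,t_1,t_1).
\end{aligned}\tag{4.3}
$$

The Wronskian $\mathcal W=\det(\alpha,D\alpha,\dots,D^{k-1}\alpha)$ is a polynomial in the real coordinates of $\sigma$, $1/\sigma$ and $\tau$, with coefficients analytic on $U$. If $\mathcal W\not\equiv0$, then $\mathcal W\ne0$ on a dense open set of jets. For these jets only $f=0$ vanishes along the arc, and the result holds.

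Assume from now on that $\mathcal W\equiv0$. Let $d$ be the maximum over $U$ of the dimension of the space spanned by $\alpha$ and the image of $\alpha'$.

*Step 1: $d<k$.* If $k=3$, the part of $\mathcal W$ that is linear in $\tau$ is $\det(\alpha,\alpha'(t_1),\alpha'(t_2))$. For $\tau\ne0$, the vectors $t_1,t_2$ form a basis of $\mathbb R^2$, so $d<3$.

If $k=4$, the part of $\mathcal W$ that is cubic in $\tau$ is $\det(\alpha,\alpha'(t_1),\alpha'(t_2),\alpha'(t_3))$. For $\sigma=1$ and $\tau=\mathrm i$, the vectors $t_1,t_2,t_3$ form a basis of $\mathbb R^3$, so $d<4$.

*Step 2: $d\ge3$.* Suppose that $d\le2$. On a small open set, divide $\alpha$ by one of its nonzero components. This preserves the identity $\mathcal W\equiv0$, and the resulting map has rank at most one. It is not constant, as its components are linearly independent. By the rank theorem, it is locally of the form $\Gamma\circ\eta$, where $\Gamma$ is an analytic curve and $\eta$ is a real-valued submersion.

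Take an arc transversal to the level sets of $\eta$. The Wronskian vanishes at all its points, so the analytic components of $\Gamma\circ\eta$ are linearly dependent along it. The components of $\Gamma$ are then dependent on an interval. Hence those of $\alpha$ are dependent on an open set, and therefore on $U$. This is a contradiction.

Steps 1 and 2 show that $\mathcal W\equiv0$ is impossible for $k=3$. It remains to treat $k=4$ and $d=3$.

*Step 3.* On a dense open subset of $U$, the vector $\alpha$ and the image of $\alpha'$ span a hyperplane of $\mathbb R^4$. Choose locally an analytic unit normal $\nu$ to this hyperplane, and put $G=\nu^\top\alpha''$.

Suppose that $G$ vanishes on an open set. Differentiating $\nu^\top\alpha=0$, $\nu^\top\alpha'=0$ and $\nu^\top\nu=1$ shows that $\nu$ is locally constant there. This contradicts the independence of the components of $\alpha$. So $G\ne0$ on a dense open set $U'\subset U$.

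Fix a point of $U'$. The vectors $X\in\mathbb R^3$ with $\alpha'(X)\in\mathbb R\alpha$ form a line. Let $X=(X_\lambda,X_\zeta)\in\mathbb R\times\mathbb C$ span it. There is a constant $c\ne0$ such that

$$\det(\alpha,\alpha'(a),\alpha'(a'),w)=c\,\det(X,a,a')\,\nu^\top w$$

for all $a,a'\in\mathbb R^3$ and $w\in\mathbb R^4$. Indeed, the left-hand side depends on $w$ only through $\nu^\top w$, and for $w=\nu$ it is a nonzero alternating form with kernel $\mathbb RX$.

By (4.3), the vanishing of the part of $\mathcal W$ that is quadratic in $\tau$ now reads

$$3\det(X,t_1,t_2)\,G(t_1,t_2)=\det(X,t_1,t_3)\,G(t_1,t_1). \tag{4.4}$$

Suppose that $X_\zeta\ne0$. Since $G\ne0$, we can choose $\sigma\ne0$ with $G(t_1,t_1)\ne0$ and $\operatorname{Im}(X_\zeta/\sigma)\ne0$. Take $\tau=X_\zeta-X_\lambda\sigma$, which is nonzero. Then $X=X_\lambda t_1+t_2$, so the left-hand side of (4.4) is zero. On the other hand,

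$$|\det(X,t_1,t_3)|=\Big|\operatorname{Im}\Big(\bar\tau\,\frac{3\tau^2}{2\sigma}\Big)\Big|=\frac32|\tau|^2\,\big|\operatorname{Im}(X_\zeta/\sigma)\big|\ne0 .$$

This contradicts (4.4). Hence $X_\zeta=0$, which means that $\partial_\lambda\alpha\in\mathbb R\alpha$. Every $f\in V$ that vanishes at a point of $U'$ therefore has $\partial_\lambda f=0$ at that point. The result holds for all jets based in $U'$. □

### 4.3 A local lower bound

Consider the lifted cone without bounds on $\lambda$,

$$S_n=\operatorname{conv}\{(a^2x,\ ab\,x,\ b^2x):x\in L^n,\ a,b\in\mathbb R\}. \tag{4.5}$$

It contains $H(L^n)$. If $F_P\ge0$ on $\mathbb R\times\mathbb R^m$, then $\ell_P\ge0$ on $S_n$; the generators with $a=0$ are covered by continuity.

**Theorem 4.3.** *Let $n\ge3$ and let $S\subset S_n$ be convex. Suppose that $S$ contains $\delta(\lambda,z)\Lambda(\chi(z),\lambda)$ for all $(\lambda,z)$ in some open ball of $\mathbb R\times\mathbb R^m$, where $\delta$ is a positive semialgebraic function. Then $\operatorname{sxdeg}(S)\ge\kappa(n)$.*

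*Proof.* Take $\mathbb F=\mathbb R$ and $k=3$ if $n=3$. Take $\mathbb F=\mathbb C$ and $k=4$ if $n\ge4$. Suppose that $\operatorname{sxdeg}(S)\le k$.

Write $z=(\zeta,z')$, where $\zeta\in\mathbb F$ consists of the first one or two coordinates. Fix $z'$ at its value $z'_*$ at the center of the ball. Apply Lemma 4.1(ii) on this slice, and divide the functions obtained by $\sqrt\delta$. Then pass to a smaller ball $U\subset\mathbb R\times\mathbb F$ on which all of them are analytic.

We obtain finitely many spaces of analytic functions on $U$, each of dimension at most $k$. Every globally nonnegative polynomial of the form (2.1) restricts on $U$ to a sum of squares of elements of these spaces. A finite intersection of dense open sets is nonempty, so there is a jet $(\lambda_0,\zeta_0,\sigma,\tau)$ for which the conclusion of Proposition 4.2 holds for all these spaces.

With $h$ as in (4.2), define

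$$F(\lambda,z)=\big|h(\lambda)(\zeta-\zeta_0)-\sigma(\lambda-\lambda_0)\big|^2+|h(\lambda)|^2\|z'-z'_*\|^2 .$$

This polynomial is nonnegative and has the form (2.1), with $p=|h|^2$. So $F=\sum_jf_j^2$ on $U$, where each $f_j$ belongs to one of our spaces.

Since $F$ vanishes along the arc, so does each $f_j$. Thus $f_j$ and $\partial_\lambda f_j$ vanish at $(\lambda_0,\zeta_0)$, and $\partial_\lambda^2F=0$ at that point. However, $F(\lambda,\zeta_0,z'_*)=|\sigma|^2(\lambda-\lambda_0)^2$ with $\sigma\ne0$. This is a contradiction. □

## 5 The Optimal Order and Its Consequences

**Theorem 5.1.** *Let $K$ be given by (1.1), let $n=\max_in_i$, and let $l<u$. Then $\operatorname{sxdeg}(H(K))=\kappa(n)$. If $l\ge0$, then also $\operatorname{sxdeg}(\Omega)=\kappa(n)$.*

*Proof.* By Proposition 2.1, it suffices to prove the upper bound for each block. The Markov–Lukács theorem gives

$$H(\mathbb R_+)=\Big\{(x,y,v):\begin{bmatrix}x&y\\y&v\end{bmatrix}\succeq0,\ \ (l+u)y-lu\,x-v\ge0\Big\}.$$

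Since $L^1=\mathbb R_+$ and $L^2$ is linearly isomorphic to $\mathbb R_+^2$, order two suffices for these blocks. For the other blocks, apply Theorem 3.3 and Remark 3.4, and represent (3.5b) by LMIs of order two [3].

The cone $H(\mathbb R_+)$ is not polyhedral, and it is a projection of $H(K)$. Hence neither $H(K)$ nor its compact base is polyhedral. This gives the lower bound for $n\le2$.

If $n\ge3$, project $H(K)$ or $\Omega$ onto the $(x,y,v)$-coordinates of a block of dimension $n$. The image lies in $S_n$. It satisfies the hypothesis of Theorem 4.3 for $l<\lambda<u$, with $\delta=1$ in the first case and $\delta=1/\big((1+\lambda)(1+\|z\|^2)\big)$ in the second. A projection does not increase the semidefinite extension degree, so the result follows. □

The method of [12] also branches on the components of $x$. Since Theorem 4.3 is local, the lower bound persists under this branching.

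**Corollary 5.2.** *Add lower and upper bounds on components of $x$ and $y$ to (1.3). Suppose that some solution satisfies these bounds and the bounds on $\lambda$ strictly, and that its $i$-th block $x^i$ is a nonzero boundary point of $L^{n_i}$, where $n_i\ge3$. Then the convex hull of the solution set has semidefinite extension degree at least $\kappa(n_i)$.*

*Proof.* After a small perturbation, we may assume that $x^i=c\chi(z_*)$ with $c>0$. Vary $z_*$ and $\lambda$ slightly, keep the other blocks of $x$ fixed, and rescale $\Lambda(x,\lambda)$ to restore the normalization. The bounds remain satisfied. So the projection of the hull onto the $i$-th block satisfies the hypotheses of Theorem 4.3. □

An $n\times3$ matrix is *Lorentz-positive* if it maps $L^3$ into $L^n$. The dual of the cone of these matrices is the *Lorentz-separable* cone, which is generated by the matrices $xa^\top$ with $x\in L^n$ and $a\in L^3$ [6, 11].

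**Corollary 5.3.** *The cones of Lorentz-positive and of Lorentz-separable $n\times3$ matrices have semidefinite extension degree 4 for $n=3$, and 5 for every $n\ge4$.*

*Proof.* The cone generated by the vectors $(a^2,ab,b^2)$ is linearly isomorphic to $L^3$. Thus the Lorentz-separable cone is isomorphic to $S_n$, and Theorem 4.3 gives the lower bound.

Take $[l,u]=[-1,1]$, and split the generators in (4.5) according to whether $|b|\le|a|$. This shows that $S_n$ is the sum of $H(L^n)$ and of its image under $(x,y,v)\mapsto(v,y,x)$. Theorem 5.1 gives the upper bound.

Both cones are closed, and each is the dual of the other. By Lemma 4.1(i), their degrees are equal. □

## 6 Conclusions

We have determined the optimal order of the LMIs that convexify the lifting $y=\lambda x$, $v=\lambda y$ over a product of second-order cones. If one of the cones has dimension at least three, no finite system of linear and second-order cone constraints gives the exact hull, whatever the length $u-l>0$ of the eigenvalue interval. LMIs of order five always suffice, and this order is necessary as soon as one cone has dimension at least four.

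The hull studied here accounts for (1.3), and not for the conditions in (1.2) that involve $w$. We have not compared formulation (3.5) computationally with the single LMI of order $2(n-1)$. The optimal order for liftings of higher degree in $\lambda$ is left open.
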